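# Efficiency of Replicator Dynamics in Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which payoffs evolution selects when agents repeatedly play an arbitrary finite symmetric game and restart, with the same partner, after a disagreement. For sufficiently patient agents, we prove in three settings that the time-averaged payoff under replicator dynamics is at least the best diagonal payoff of the base game, up to an arbitrarily small error. With long finite action sequences, this holds for almost every initial population whose final actions satisfy an explicit balance condition. If sequences allow a few widely spaced revisions, it holds with probability tending to one under any fixed absolutely continuous law of the initial population. It also holds on a set of volume tending to one when agents learn long, complete, history-dependent policies, including whether to restart after a disagreement. Here a disagreement in the last planned round must force a restart, a proviso we remove for the Prisoner's Dilemma. Finally, for undiscounted payoffs and a class of games containing generic Prisoner's Dilemmas with $T+S\le 2R$, an open and dense set of populations of eventually constant sequences converges to an efficient strict equilibrium.

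## 1 Introduction

Freelancers and their clients, trading programs and peers sharing bandwidth must all settle on a way of working together without an authority to enforce it. One simple sanction is to start the relationship again. Partners follow a planned sequence of actions and return to its beginning when they disagree. If the sequence opens with a costly hazing period, the threat of repeating it protects the *goal*, the action which is eventually played forever [1].

This mechanism can protect poor conventions as well as good ones. In a social dilemma with low, medium and high effort, a long spell of low effort supports either medium or high effort afterwards, and low effort forever is an equilibrium too. In Rock–Paper–Scissors, no sequence is an equilibrium. Equilibrium analysis alone therefore says little about what a learning population will earn.

Russell, Leung and Turrini [2] initiated the study of replicator dynamics for this mechanism. For the Prisoner's Dilemma (PD), they showed that the basin of pure defection vanishes as sequences become long and agents patient. We ask whether restarts lead evolution to the *best* convention in a general game. Excluding a single equilibrium cannot answer this, since there may be exponentially many inefficient equilibria, and trajectories need not converge.

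**Contribution.** Let $u^*$ be the largest payoff that two agents can obtain by playing the same action. We prove that, in any finite symmetric game, almost every population earns in the long run at least what its members would earn against their own copies (Theorem 3). From this we obtain the following results.

- For every base game, with sequences of length $m$ and discount factor $\gamma$, almost every population with initially balanced goals earns at least $u^*-O(1/m+m(1-\gamma))$ on time average. The permitted imbalance cannot be improved in general (Theorem 4).
- Adding finitely many late revisions, defined without reference to payoffs, removes the balance condition. The relative volume of nearly efficient initial populations tends to one as the revisions are spread out and patience grows (Theorem 5).
- The bound of Theorem 4 holds on a set of volume tending to one when agents learn complete policies which also decide whether to restart after a disagreement. Only the trigger in round $m$ has to be imposed, and in the PD none does (Theorem 6). This addresses a question raised in [2].
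- Under the conditions of Definition 2, patient populations converge to a single efficient equilibrium sequence from almost every balanced state. Without discounting or a bound on length, they do so from an open and dense set (Theorems 8 and 9).

With randomly assigned roles, Theorems 4 and 5 apply to every finite two-player game, and $u^*$ becomes the maximal average welfare.

**Paper Structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 compares a population with its parts. Section 5 proves the efficiency theorems, and Section 6 turns to convergence. Section 7 discusses what remains open.

## 2 Related Literature

Berker and Conitzer [1] showed that, for patient agents, optimal equilibrium sequences have a goal worth $u^*$, and studied how to compute them. Fleischmann, Fragkia and Berker [3] extended this framework to sequences of action pairs in asymmetric games. Trust-building and local evolutionary stability have also been analysed when separated agents find new partners [4, 5]. Our closest predecessor is [2], whose model we use. Its basin estimate concerns one equilibrium of the PD, and its global convergence result concerns sequences of length three.

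The idea that evolution favours efficiency because mutants can recognise one another is Robson's secret handshake [6]. Related arguments underlie stability results for repeated games [7, 8, 9] and for pre-play communication [10, 11]. The late revisions of Section 5.2 and the mutants of Section 6.2 are handshakes of this kind. Those works characterise stable outcomes, often under common interests, whereas our efficiency theorems bound payoffs along possibly non-convergent trajectories in every base game. Specially designed stochastic learning rules can maximise welfare [12]; here the learning rule is the standard one. Measuring performance through basin volumes follows Panageas and Piliouras [13], who treated potential games.

The divergence of the replicator field and its relation to diagonal payoffs are classical [14]. Volume arguments have been used to study recurrence and instability [15, 16], and we use them to bound welfare. The decomposition into subpopulations with their own clocks is a form of Cressman's subgame analysis [17].

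## 3 Preliminaries

We describe the game and the dynamics, and then record two analytic tools.

### 3.1 Symmetric Games with Restarts

The base game has an action set $\mathcal A$ of size $K\ge2$ and pays $B(a,b)\in[0,1]$ to an agent playing $a$ against $b$. Write $u(a)=B(a,a)$, $u^*=\max u$ and $u_0=\min u$. An action is *efficient* if $u(a)=u^*$. We assume that $u$ is not constant, since otherwise our efficiency bounds follow at once from Theorem 3. Let $u_1$ be the largest value of $u$ below $u^*$, and let $g=u^*-u_1$.

Let $\Sigma$ be the set of eventually constant action sequences, and $\mathcal S_m$ the set of those which are constant from round $m$. For $\gamma\in(0,1]$, put $N_n=\sum_{i=1}^n\gamma^{i-1}$. If $s$ and $s'$ first differ in round $n$, their first $n$ rounds are repeated forever. Payoffs per round are therefore

$$
A(s,s')=\frac1{N_n}\sum_{i=1}^n\gamma^{i-1}B(s_i,s'_i),\qquad A(s,s)=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}u(s_i). \tag{1}
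$$

For $\gamma=1$, $A(s,s)$ is the value of $u$ at the goal of $s$. For $\gamma<1$, this is the matrix of [2] multiplied by $1-\gamma$. A sequence $s$ is *stable* if $A(s',s)<A(s,s)$ for all $s'\in\Sigma\setminus\{s\}$.

Asymmetric games fit into this model. Given payoffs $\pi_1,\pi_2$, let each pair draw its roles by a fair coin, and let plans be sequences of action pairs, as in [3]. Each agent plays its own component and restarts if its partner departs from the other component. A restart then occurs exactly when the planned pairs differ, so (1) holds with

$$
B(a,b)=\tfrac12\big[\pi_1(a^1,b^2)+\pi_2(b^1,a^2)\big],\qquad u^*=\tfrac12\max(\pi_1+\pi_2).
$$

### 3.2 Replicator Dynamics

On the simplex $\Delta(\mathcal S)$ over a strategy set $\mathcal S$, the population follows

$$
\dot x_s=x_s\big[(Ax)_s-x\cdot Ax\big]. \tag{2}
$$

For the trajectory starting at $x$, define the cumulative and long-run payoffs

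$$
\Phi(t)=\int_0^t x(r)\cdot Ax(r)\,dr,\qquad W(x)=\liminf_{t\to\infty}\frac{\Phi(t)}t .
$$

Volume and "almost every" refer to normalised Lebesgue measure on a finite simplex. Terms $O(1)$ and $O(\log t)$ may depend on everything except time. Other implied constants depend only on $B$ and on the parameter $\Lambda$ introduced below.

### 3.3 Dynamical Systems

A flow of bounded speed cannot expand volume exponentially on a set of positive measure.

**Lemma 1.** *Let $F$ be a $C^1$ vector field on $\mathbb R^d$, with $F$ and $\operatorname{div}F$ bounded, and let $\psi_t$ be its flow. For almost every $z$,*

$$
\int_0^t\operatorname{div}F(\psi_rz)\,dr\le(d+2)\log t+O(1)\qquad(t\to\infty).
$$

*Proof.* By Liouville's formula, the exponential of the left side is the Jacobian $J_t(z)$ of $\psi_t$. The image of a fixed ball under $\psi_n$ lies in a ball whose radius grows linearly in $n$. The integral of $J_n$ over the fixed ball is thus at most a constant times $n^d$. Hence $\sum_n n^{-d-2}J_n$ is locally integrable, and so finite almost everywhere. This proves the bound at integer times. Boundedness of the divergence extends it to all times. ∎

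**Lemma 2.** *Let $Z\ge0$ be locally Lipschitz, let $h,z\ge0$ be continuous, and let $\alpha,c>0$. If $\dot Z\le hz(\alpha-cz)$ almost everywhere, then*

$$
\int_0^t hz\le\frac{Z(0)}\alpha+\frac\alpha c\int_0^t h .
$$

*Proof.* Since $(\alpha-cz)^2\ge0$, we have $z(\alpha-cz)\le\alpha(\alpha/c-z)$. Integrate and use $Z(t)\ge0$. ∎

## 4 Repeated Games with Restarts: Populations and Their Parts

In this section, we show that a population almost never does worse than the worst of its parts would do alone. We then apply this to the tree of sequences.

Consider any finite symmetric game $A$. A partition $I_1,\dots,I_d$ of its strategies is a *block partition* if, for $i\ne j$, the payoff $A(s,s')$ has the same value $M_{ij}$ for all $s\in I_i$ and $s'\in I_j$. The partition into singletons always qualifies.

For an interior state $x$, let $p_i$ be the mass of $I_i$ and $x^i$ the conditional distribution on it. Write $\psi^i$ and $\Phi_i$ for the replicator flow and the cumulative payoff of this subpopulation in isolation. Opponents outside $I_i$ affect all its members equally. Thus $x^i(t)=\psi^i_{\tau_i(t)}x^i(0)$, where $\tau_i(t)=\int_0^tp_i$ is the *clock* of the block. Summing (2) over the block gives

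$$
p_i(t)=p_i(0)\exp\Big(\Phi_i(\tau_i)+\sum_{j\ne i}M_{ij}\tau_j-\Phi(t)\Big). \tag{3}
$$

**Theorem 3.** *For every block partition of a finite symmetric game and almost every initial state $x$,*

$$
\Phi(t)\ge\sum_i\Phi_i(\tau_i(t))-O(\log t).
$$

*In particular, $W(x)\ge\min_iW(x^i)$. Taking singleton blocks, almost every $x$ satisfies*

$$
W(x)\ge\liminf_{t\to\infty}\frac1t\int_0^t\sum_sx_s(r)A(s,s)\,dr. \tag{4}
$$

*Proof.* We allow the clocks to move independently. For $\sigma\in\mathbb R^d$ and interior $x$, let $G_\sigma x$ be the state with conditional distributions $\psi^i_{\sigma_i}x^i$ and block masses proportional to

$$
p_i\exp\Big(\Phi_i(\sigma_i)+\sum_{j\ne i}M_{ij}\sigma_j\Big).
$$

Cumulative payoffs add along trajectories, so $G_{\sigma+\sigma'}=G_\sigma G_{\sigma'}$. Each $G_\sigma$ is therefore a diffeomorphism of the interior. By (3), $x(t)=G_{\tau(t)}x$.

Fix $x$, and let $F(\sigma)$ be the vector of block masses of $G_\sigma x$. This is a smooth bounded vector field on $\mathbb R^d$. Its trajectory from $\sigma$ is $\sigma+\tau(t)$, where $\tau$ is the clock vector of the replicator trajectory from $G_\sigma x$. Put $M_{ii}=\Phi_i'(\sigma_i)$. Differentiation gives

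$$
\operatorname{div}F=\sum_iF_i\Big(M_{ii}-\sum_jF_jM_{ji}\Big)=\sum_iF_iM_{ii}-(G_\sigma x)\cdot A(G_\sigma x).
$$

This is bounded. Its integral along the trajectory from $\sigma$ equals $\sum_i\Phi_i(\tau_i(t))-\Phi(t)$, computed for the initial state $G_\sigma x$.

Let $\mathcal Z$ be the Borel set of interior states at which the first assertion fails. By Lemma 1, the set $\{\sigma:G_\sigma x\in\mathcal Z\}$ is null for every $x$. By Fubini's theorem, $G_\sigma^{-1}\mathcal Z$ is null for some $\sigma$. Hence $\mathcal Z$ is null.

Finally, if $\theta<\min_iW(x^i)$, then $\Phi_i(\tau)\ge\theta\tau-O(1)$ for all $i$ and $\tau\ge0$. Since $\sum_i\tau_i=t$, we obtain $W(x)\ge\theta$. ∎

The exceptional set is necessary, as the mixed equilibrium of a pure coordination game shows. Outside it, (4) reduces efficiency to showing that strategies with inefficient goals are rare on time average.

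In the game with restarts, the sequences with a given prefix $w$ are split into blocks by their next action. We write $x^w$ and $\Phi_w$ for the corresponding subpopulation and its cumulative payoff in isolation.

The last split in $\mathcal S_m$ has a special form. Write its sequences as $wa$, with $w\in\mathcal A^{m-1}$ and goal $a$. Put $N=N_m$ and

$$
v=v_w=\frac1{N_{m-1}}\sum_{i<m}\gamma^{i-1}u(w_i)\in[u_0,u^*].
$$

Then (1) gives

$$
A(wa,wb)=v+\gamma^{m-1}\begin{cases}u(a)-v,&a=b,\\ (B(a,b)-v)/N,&a\ne b.\end{cases} \tag{5}
$$

A disagreement is diluted by the restart, while an agreement lasts forever. For fixed $w$, let $X_a=x_{wa}$, $X=\sum_aX_a$ and $\xi_a(t)=\int_0^t\sum_bA(wa,wb)X_b$. The derivative of $\log(X_b/X_a)$ is $\dot\xi_b-\dot\xi_a$, and (5) implies

$$
\dot\xi_b-\dot\xi_a\le\gamma^{m-1}\big[(u(b)-v)X_b-(u(a)-v)X_a+X/N\big]. \tag{6}
$$

## 5 Selection of Efficient Payoffs

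We now prove efficiency for three strategy spaces, none of which depends on the payoffs. Throughout this section, the base game is arbitrary.

### 5.1 Balanced Populations Avoid Inefficient Goals

**Definition 1.** An interior state of $\Delta(\mathcal S_m)$ is *$\Lambda$-balanced* if $x_{wa}\le\Lambda x_{wb}$ for all $w\in\mathcal A^{m-1}$ and $a,b\in\mathcal A$.

This places no restriction on the distribution of the first $m-1$ actions.

**Theorem 4.** *Let $\Lambda>1$ satisfy*

$$
\Lambda(u_1-u_0)<u^*-u_0. \tag{7}
$$

*There is a constant $C=C(B,\Lambda)$ such that, for all $m\ge2$ and $\gamma\in(0,1]$, almost every $\Lambda$-balanced state satisfies*

$$
W(x)\ge u^*-C\Big(\frac1m+m(1-\gamma)\Big). \tag{8}
$$

*Proof.* By enlarging $C$, we may assume that $m$ is large and $m(1-\gamma)\le1/2$, so that $N\ge m/2$. Fix $w$. Balance gives, at all times,

$$
\Lambda^{-1}e^{\xi_b-\xi_a}\le X_b/X_a\le\Lambda e^{\xi_b-\xi_a}. \tag{9}
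$$

By (7), we can choose $\lambda>1$ with

$$
c_1:=\frac{u^*-u_0}{\lambda\Lambda}-(u_1-u_0)>0.
$$

At each time, let $a$ maximise $\xi$ among efficient actions, let $b$ maximise it among inefficient actions, and put $z=e^{\xi_b-\xi_a}$. The function $z$ is locally Lipschitz, $z(0)=1$, and $\dot z=z(\dot\xi_b-\dot\xi_a)$ almost everywhere.

Suppose $z\le\lambda$. By (9), every goal has mass at most $\lambda\Lambda X_a$, and so

$$
X_b\ge zX_a/\Lambda\ge zX/(K\lambda\Lambda^2).
$$

Moreover,

$$
(u^*-v)X_a-(u(b)-v)X_b\ge\Big[\frac{u^*-v}{\lambda\Lambda}-(u_1-v)\Big]X_b\ge c_1X_b,
$$

because the bracket increases with $v$. With $c=c_1/(K\lambda\Lambda^2)$, inequality (6) yields

$$
\dot z\le\gamma^{m-1}Xz\,(1/N-cz).
$$

As $m$ is large, $cN\ge1$. Thus $z$ never exceeds $1$, and this inequality holds at almost all times. Lemma 2 gives

$$
\int_0^tXz\le O(1)+\frac1{cN}\int_0^tX.
$$

By (9), the inefficient goals following $w$ have total mass at most $K\Lambda zX$. Summing over $w$, the upper time average of the mass of all inefficient goals is at most $K\Lambda/(cN)$. Every other sequence has $A(s,s)\ge u^*-m(1-\gamma)$ by (5). The result follows from (4). ∎

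If $u$ takes only two values, as in the PD and the Stag Hunt, every $\Lambda$ satisfies (7). In particular, the payoff-dominant convention is selected even when it is not risk-dominant.

The threshold in (7) cannot be raised in general. Suppose that an action $a_0$ with $u(a_0)=u_0$ is a best reply to itself, and that $\Lambda(u_1-u_0)>u^*-u_0$. Let $w$ consist of $m-1$ copies of $a_0$, and choose $b$ with $u(b)=u_1$. On the face with prefix $w$, give $wb$ slightly less than $\Lambda$ times the mass of each other sequence. For large $N$, (6) shows that this state converges to $wb$, which is a strict equilibrium of $\mathcal S_m$. Its basin is open, so it contains an open set of $\Lambda$-balanced states, all with $W\le u_1$.

### 5.2 Late Revisions Remove the Need for Balance

In that example, the population has no opportunity to improve on its goal. A few late opportunities are enough.

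Fix $m\ge1$ and an integer $L\ge2$. A strategy in $\mathcal R_{m,L}$ consists of an opening $w\in\mathcal A^m$ and a list $\ell=(a_0,\dots,a_j)$ of distinct actions, with $a_0=w_m$ and $0\le j\le K-1$. It plays $w$, repeats $a_0$, and switches to $a_i$ after round $mL^i$ for $i=1,\dots,j$. Payoffs are still given by (1). The set $\mathcal R_{m,L}$ contains $\mathcal S_m$, and its simplex does not depend on $L$.

**Theorem 5.** *Fix $B$, $m\ge1$, $\varepsilon>0$ and an absolutely continuous probability measure $\mu$ on $\Delta(\mathcal R_{m,L})$. There is $\delta>0$ such that, whenever $1/L+L^{K-1}(1-\gamma)<\delta$,*

$$
\mu\{x:W(x)\ge u^*-\varepsilon\}\ge1-\varepsilon.
$$

*Proof.* The openings define a block partition. Within a block, suppose that the longest common initial segment of two different lists ends at $a_i$. Their sequences first disagree in round $mL^{i+1}+1$, and both play $a_i$ in all but a fraction $O(1/L)$ of the rounds up to that point. As $\delta\to0$, the payoff matrix of the block therefore converges to the symmetric matrix

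$$
U(\ell,\ell')=u(\text{last entry of the longest common initial segment of }\ell,\ell').
$$

This includes the diagonal. We first study the dynamics of $U$.

Let $\ell$ end in an inefficient action. If $\ell$ contains an efficient action, obtain $\ell^*$ by cutting it just after the first one. Otherwise obtain $\ell^*$ by appending an efficient action. The list $\ell^*$ earns $u^*$ against every list that begins with $\ell^*$, and earns the same as $\ell$ against all others. Its advantage is at least $g$ against $\ell$ in the first case, and against $\ell^*$ in the second. Along an interior trajectory $y(t)$, the ratio $r=y_\ell/y_{\ell^*}$ thus satisfies

$$
\dot r\le-g\,r\min(y_\ell,y_{\ell^*})\le-g\,y_\ell^2.
$$

Hence $\int_0^\infty y_\ell^2<\infty$, and $y_\ell$ has time average zero. By (4), $W(y)=u^*$ for almost every $y$. Since $U$ is symmetric,

$$
\frac d{dt}\,y\cdot Uy=2\sum_\ell y_\ell\big[(Uy)_\ell-y\cdot Uy\big]^2\ge0.
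$$

It follows that $y\cdot Uy$ increases to $u^*$ from almost every initial state.

We next show that high payoffs survive a perturbation of $U$. Two rest points $y,y'$ with the same support satisfy $y\cdot Uy=y'\cdot Uy=y'\cdot Uy'$. So $y\cdot Uy$ takes only finitely many values at rest points. Choose $\theta\in(u^*-\varepsilon/2,u^*)$ avoiding these values in every block. On the compact level set $\{y\cdot Uy=\theta\}$, the derivative above is bounded away from zero. Consequently, $\mathcal O=\{y\cdot Uy>\theta\}$ is positively invariant for every payoff matrix sufficiently close to $U$.

Choose a compact set $\mathcal K$ of interior states, with $\mu(\mathcal K)\ge1-\varepsilon$, all of whose subpopulations have payoffs increasing to $u^*$ under $U$. By compactness, there is one time at which they all lie in $\mathcal O$. For small $\delta$, continuous dependence shows that the same holds under the true block matrices. The subpopulations then stay in $\mathcal O$, so $W(x^w)\ge u^*-\varepsilon$ for every $x\in\mathcal K$ and every opening $w$. Theorem 3 completes the proof. ∎

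The measure $\mu$ may be concentrated arbitrarily near pure defection. Nor does the outcome rely on omitting highly profitable deviations. Any sequence in $\Sigma$ with opening $w$ earns the same as block $w$ against other blocks, and at most $u^*+1/m$ against block $w$. By (3), for $x\in\mathcal K$ its cumulative payoff exceeds $\Phi(t)$ by at most $(\varepsilon+1/m)t+o(t)$.

### 5.3 Learned Restarts

We now let agents decide how to respond to disagreement. A *history* lists the pairs of own and partner's actions since the last restart. A *policy* specifies an action after every history of length less than $m$. It also specifies whether to restart after every history of length at most $m$ that contains a disagreement. The pair restarts if either agent asks to. If round $m$ ends without a restart, its action pair is repeated forever. Payoffs are averages per round, as in (1).

Let $\mathcal P_m$ be the set of all policies. It includes tolerance thresholds and arbitrary patterns of retaliation within the first $m$ rounds. Policies are complete plans, so they have entries even at histories that their own choices exclude, and volume is measured accordingly. We say that the *final trigger* is imposed if different actions in round $m$ force a restart.

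**Theorem 6.** *Suppose that either*

1. *$B$ is arbitrary and the final trigger is imposed, or*
2. *$B$ is a Prisoner's Dilemma and no restart is imposed.*

*There are a constant $C$ and a sequence $\eta_m\to0$, depending only on $B$, such that (8) holds on a subset of $\Delta(\mathcal P_m)$ of volume at least $1-\eta_m$, for all $m\ge2$ and $\gamma\in(0,1]$.*

*Proof.* As before, assume that $m$ is large and $N\ge m/2$. Call two policies equivalent if they have the same first action and agree at all histories beginning with that own action. Equivalent policies receive the same payoffs. Let $E$ be the number of ways to fill in the entries at histories beginning with a given own action. There are $KE$ classes, each with $E^{K-1}$ members, and $E\to\infty$ with $m$.

A uniform point of the simplex is a normalised vector of independent exponential variables. Fix $\Lambda>1$. By Chernoff's bound, all class masses are within a factor $\Lambda$ of one another, except with probability at most $2KEe^{-c'E}\to0$, where $c'=c'(\Lambda)>0$. We work on this event.

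Against itself, a policy never sees a disagreement, so it follows a sequence $wa\in\mathcal S_m$ and earns $A(wa,wa)$. Call $wa$ its *path*. The history in which both agents have played $w$ is reached exactly when both paths begin with $w$.

*Case 1.* Choose $\Lambda$ as in (7), and let $X_a$ be the mass of policies with path $wa$. Changing the action after $w$ from $a$ to $b$ is a bijection between the classes with paths $wa$ and $wb$. It changes the fitness of each class by the same amount $\dot\xi_b-\dot\xi_a$. Summing over classes gives (9), while (5) and (6) are unchanged. The proof of Theorem 4 now applies.

*Case 2.* Normalise the PD so that $S=0<P<R<T=1$, and take $\Lambda=2$. Policies whose paths begin with $w$ have four types, $C_r,C_s,D_r,D_s$. The letter is their action in round $m$, and the subscript records whether they restart or stay if their partner plays the other action. Let $X_C$ and $X_D$ be the total masses of the two letters. After subtracting $vX$ and dividing by $\gamma^{m-1}$, the payoffs of these types against policies with prefix $w$ are

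$$
\begin{aligned}
C_r&:\ (R-v)X_C-vX_D/N, & C_s&:\ (R-v)X_C-vX_{D_r}/N-vX_{D_s},\\
D_r&:\ (P-v)X_D+(1-v)X_C/N, & D_s&:\ (P-v)X_D+(1-v)(X_{C_r}/N+X_{C_s}).
\end{aligned}
$$

Define $\xi$ for each type by integrating its unnormalised payoff. Changing only the entries that determine the type gives (9), as in Case 1. Also $\xi_{D_r}\le\xi_{D_s}$. Put

$$
Y=X_{C_r},\qquad z=e^{\xi_{D_s}-\xi_{C_r}},\qquad q=e^{\xi_{C_s}-\xi_{C_r}},\qquad h=\gamma^{m-1}Y.
$$

Then $zY/2\le X_{D_s}\le X_D\le4zY$ and $X_{C_s}\le2qY$. Since $P\le v\le R$ and $N\ge2$,

$$
\dot q\le-\frac P4hzq,\qquad \dot z\le hz\Big[2q+\frac{1+4z}N-(R-v)-\frac{v-P}2z\Big].
$$

Let $Z=z+8q/P$ and $Z_0=Z(0)=1+8/P$. The terms containing $q$ cancel in the bound for $\dot Z$. Whenever $Z\le2Z_0$, we obtain

$$
\dot Z\le hz(\alpha-cz),\qquad \alpha=\frac{1+8Z_0}N,\qquad c=\frac{R-P}{2Z_0}.
$$

For large $m$ we have $\alpha\le c$. Since $q\le1$, the inequality $Z>Z_0$ forces $z>1$. Hence $Z$ never exceeds $Z_0$, and the bound holds at all times. By Lemma 2,

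$$
\int_0^tX_D\le4\int_0^tYz\le O(1)+\frac{4\alpha}c\int_0^tX.
$$

Summing over $w$ and applying (4) proves (8). ∎

The function $Z$ explains why the PD needs no imposed trigger. Defectors gain substantially only from cooperators who tolerate them, and in doing so they deplete those cooperators.

## 6 Convergence to Stable Sequences

The preceding results concern time averages. Convergence to a stable sequence needs further assumptions. If every action can be answered with a payoff above $u^*$, as in Rock–Paper–Scissors, no stable sequence exists.

For a finite word $w$, possibly empty, let $H_w=\sum_i(u^*-u(w_i))$ be its hazing cost, as in [1]. Put $Q^w_{aa}=0$ and $Q^w_{ab}=B(a,b)-u^*-H_w$ for $a\ne b$.

**Definition 2.** The base game is *regular* if:

1. it has a unique efficient action $a^*$, and $B(a,b)+B(b,a)\le2u^*$ for all $a,b$;
2. its actions can be numbered so that $B(a,b)\le u^*$ whenever $a<b$;
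3. $Q^w_{ab}\ne0$ for all words $w$ and all $a\ne b$.

The second condition excludes cycles of temptation. It follows from the first in every symmetric potential game: there $B(a,b)-B(b,a)=f(a)-f(b)$ for some $f$, and we number the actions by increasing $f$. The third condition excludes ties. A PD with $T+S\le2R$ is regular unless $(T-R)/(R-P)$ is an integer.

Only finitely many values of $H_w$ lie in $[0,2]$. A regular game therefore has a constant $c\in(0,1]$ such that $|Q^w_{ab}|\ge c$ for $a\ne b$, and $Q^w_{ab}\le-c$ for $a<b$.

### 6.1 Sequences of Fixed Length

Let $B$ be regular, and put $\delta=1/m+m^2(1-\gamma)$. Call $w\in\mathcal A^{m-1}$ *low* if $v_w<u^*-g/2$, and *high* otherwise. An interior state of $\Delta(\mathcal S_m)$ is *favourable* if, for every low $w$, the distribution $y=x^w$ satisfies

$$
(u^*-v_w)\,y_{a^*}-(u(b)-v_w)^+y_b>1/N\qquad\text{for all }b\ne a^*. \tag{10}
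$$

For a $\Lambda$-balanced state with $\Lambda$ as in (7), the left side is at least

$$
\frac{\min\{g/2,\ u^*-u_0-\Lambda(u_1-u_0)\}}{K\Lambda}.
$$

All such states are therefore favourable once $\delta$ is small.

**Lemma 7.** *Let $\delta$ be sufficiently small and $x$ favourable. In isolation, $y=x^w$ converges to $wa^*$ if $w$ is low, and satisfies $\limsup_t(1-y_{a^*})=O(1/m)$ if $w$ is high. In both cases, $W(x^w)\ge u^*-O(\delta/m)$.*

*Proof.* By (6),

$$
\gamma^{1-m}\frac d{dt}\log\frac{y_b}{y_{a^*}}\le(u(b)-v)y_b-(u^*-v)y_{a^*}+\frac1N .
$$

If $w$ is low, (10) makes all these ratios decrease. The left side of (10) is $y_{a^*}$ times a positive, non-increasing function of $y_b/y_{a^*}$, so it increases while they do. The ratios therefore decay exponentially.

If $w$ is high, then $u(b)-v\le-g/2$ for all $b\ne a^*$. An action attaining the largest ratio $z$ has $y_b\ge z/(1+Kz)$. For large $N$, the right side is thus at most $-1/N$ whenever $z\ge8/(gN)$. Hence eventually $1-y_{a^*}=O(1/m)$.

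If also $u^*-v\ge3/N$, the ratios decay exponentially once $y_{a^*}\ge1/2$. Otherwise, (5) shows that $A(wa^*,wb)$ and $A(wb,wa^*)$ are within $4/N$ of $A(wa^*,wa^*)$. Such encounters eventually have probability $O(1/m)$, and encounters between two inefficient goals have probability $O(1/m^2)$. In every case,

$$
W(x^w)\ge A(wa^*,wa^*)-O(m^{-2})\ge u^*-O(\delta/m).\qquad∎
$$

**Theorem 8.** *Let $B$ be regular and $1/m+m^2(1-\gamma)$ sufficiently small. Almost every favourable state converges to a single stable sequence with goal $a^*$.*

*Proof.* Apply Theorem 3 at every prefix, starting from Lemma 7. For almost every favourable $x$, every prefix $w$ of length less than $m$ has $W(x^w)\ge u^*-O(\delta/m)$. The first regularity condition bounds mean payoffs above by $u^*$. Hence

$$
|\Phi_w(t)-u^*t|\le O(\delta/m)\,t+O(1).
$$

Fix a prefix $w$ of length $k\le m-2$, and consider its subpopulation in isolation. Write $Q=Q^w$. By (1), the payoff of block $wa$ against a different block $wb$ is $u^*+Q_{ab}/(k+1)+O(\delta/m)$. Let $\bar p=\tau(t)/t$ be the time average of the block masses. Equation (3) gives a constant $\eta>0$, with $\eta=O(\delta)$, such that for all $a$ and all large $t$,

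$$
\Big|\frac{k+1}t\log p_a-(Q\bar p)_a\Big|\le\eta. \tag{11}
$$

We claim that one action takes over. Put $\kappa=4\eta/c$, and consider the actions in order. Suppose $\bar p_b\to0$ for every $b<a$. Then

$$
(Q\bar p)_a\le-c(1-\bar p_a)+o(1).
$$

By (11), at large times $\bar p_a\le1-\kappa$ implies $p_a\le e^{-2\eta t/(k+1)}$. Since $t\,\frac d{dt}\bar p_a=p_a-\bar p_a$, the inequality $\bar p_a\le1-\kappa$ then persists, and $\bar p_a\to0$. This cannot happen to every action. Thus some $a$ has $\bar p_a>1-\kappa$ at all large times.

If $Q_{ba}\ge c$ for some $b$, then $H_w\le1$, so every entry of $Q$ is at least $-2$. This gives $(Q\bar p)_b\ge c(1-\kappa)-2\kappa>\eta$, which contradicts (11) and $p_b\le1$. Therefore

$$
Q^w_{ba}\le-c\qquad\text{for all }b\ne a. \tag{12}
$$

Now $(Q\bar p)_b\le-c(1-\kappa)+\kappa<-2\eta$ for $b\ne a$. By (11), $p_a\to1$, proving the claim.

Following the winning actions from the empty prefix, we obtain $w\in\mathcal A^{m-1}$ whose mass tends to one. We show that (12) holds at this $w$ with $a=a^*$, and that $x^w$ converges to $wa^*$. If $w$ is low, then $H_w>2$ for small $\delta$, which gives (12), and Lemma 7 gives convergence.

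If $w$ is high, it contains $a^*$. Inequality (12) holds where this action won, and it persists because hazing costs do not decrease along a word. Thus, for $b\ne a^*$,

$$
A(wb,wa^*)-A(wa^*,wa^*)\le-\frac c{2m}.
$$

By (5), $A(wb,wb')-A(wa^*,wb')\le1/N$ for all inefficient $b,b'$. By Lemma 7, the fitness of $wb$ minus that of $wa^*$ is eventually at most $-c/(4m)+O(m^{-2})<0$. Convergence follows.

It remains to check that $s=wa^*$ is stable. By (12), a deviation in round $n\le m$ earns at most $u^*-c/n+O(\delta/m)<A(s,s)$. For a sequence $s'$ deviating to $b$ in round $n\ge m$, (1) gives

$$
A(s,s)-A(s',s)=\frac{\gamma^{n-1}}{N_n}\Big[\sum_{i<m}\gamma^i\big(u^*-u(w_i)\big)+u^*-B(b,a^*)\Big].
$$

The sign does not depend on $n$, and it is positive for $n=m$. ∎

### 6.2 Sequences of Unbounded Length

We finally remove the bound on length. Give $\Delta(\Sigma)$ the $\ell^1$ distance. Since payoffs are bounded, (2) has unique global solutions which depend continuously on the initial state [18].

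**Theorem 9.** *Let $B$ be regular and $\gamma=1$. The populations which converge to a stable sequence with goal $a^*$ form an open and dense subset of $\Delta(\Sigma)$.*

*Proof.* Let $s$ be such a sequence, with total hazing cost $H$, and let $s'$ first differ from it in round $n$. Stability and regularity give $A(s',s)\le u^*-c/n$. An opponent which departs from $s$ before round $n$ gives $s$ and $s'$ the same payoff. Any other opponent $s''\ne s$ satisfies

$$
A(s,s'')\ge u^*-\frac{H+1}n,\qquad A(s',s'')\le u^*+\frac1n.
$$

Consequently,

$$
(Ax)_s-(Ax)_{s'}\ge\frac{c-(H+3)(1-x_s)}n .
$$

If $x_s>1-c/(H+3)$, every ratio $x_{s'}/x_s$ decreases to zero, and dominated convergence gives $x_s\to1$. The basin of $s$ thus contains a neighbourhood of $s$. By continuous dependence, it is open.

For density, it suffices to approximate a state supported on some $\mathcal S_{m_0}$. View it as a state on $\mathcal S_m$ for large $m$. Each supported sequence $wb$ has $|u(b)-v_w|\le m_0/(m-1)$. Move a fraction $\varepsilon$ of its mass to $wa^*$. Then mix the result, with weight $\varepsilon$, with the uniform distribution on all sequences in $\mathcal S_m$ with goal $a^*$.

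The new state is within $4\varepsilon$ of the original. For every low $w$, the left side of (10) is at least $\varepsilon g/2-m_0/(m-1)$, which exceeds $1/m$ for large $m$. All sufficiently close interior states of $\Delta(\mathcal S_m)$ are therefore favourable. This face is invariant, and by Theorem 8 almost all of these states converge as required. ∎

Inefficient sequences such as pure defection remain strict equilibria in this space, but the union of their basins is nowhere dense.

## 7 Discussion

Restarts select efficient payoffs through two effects. They dilute the payoff from a late disagreement, so that the choice of goal is close to a pure coordination game. Volume growth then prevents almost every population from losing the value of its goals through earlier miscoordination. Neither effect depends on the structure of the Prisoner's Dilemma, and the second requires no convergence.

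Our results have limitations. As in [2], the population is infinite and restarts keep the same partner. Learned restarts are allowed only after a disagreement. Patience must be large relative to the length of the plans, and we give no bound on the time needed for payoffs to become efficient.

Balanced states form a small part of $\Delta(\mathcal S_m)$ when $m$ is large. Our statements about volume tending to one concern the richer spaces $\mathcal R_{m,L}$ and $\mathcal P_m$. Whether the same holds on $\mathcal S_m$ itself for every base game remains open. It would also be valuable to find a counterpart of Theorem 3 for rematching, where payoffs depend non-linearly on the population.

## References

[1] R. E. Berker and V. Conitzer. Computing optimal equilibria in repeated games with restarts. *IJCAI*, 2024. arXiv:2406.00851.

[2] B. Russell, C. Leung and P. Turrini. Convergence of replicator dynamics in the repeated Prisoner's Dilemma with restarts. arXiv:2606.18965, 2026.

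[3] H. Fleischmann, K. Fragkia and R. E. Berker. Beyond symmetry in repeated games with restarts. arXiv:2505.14847, 2025.

[4] T. Fujiwara-Greve and M. Okuno-Fujiwara. Voluntarily separable repeated Prisoner's Dilemma. *Review of Economic Studies* 76, 2009.

[5] S. S. Izquierdo, L. R. Izquierdo and M. van Veelen. Repeated games with endogenous separation. Working paper, 2021.

[6] A. J. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology* 144, 1990.

[7] D. Fudenberg and E. Maskin. Evolution and cooperation in noisy repeated games. *American Economic Review* 80, 1990.

[8] K. Binmore and L. Samuelson. Evolutionary stability in repeated games played by finite automata. *Journal of Economic Theory* 57, 1992.

[9] S. Demichelis. Evolution towards efficient coordination in repeated games. MPRA Paper 39311, 2012.

[10] Y.-G. Kim and J. Sobel. An evolutionary approach to pre-play communication. *Econometrica* 63, 1995.

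[11] K. H. Schlag. Cheap talk and evolutionary dynamics. Discussion Paper B-242, University of Bonn, 1993.

[12] J. R. Marden, H. P. Young and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52, 2014.

[13] I. Panageas and G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. arXiv:1403.3885.

[14] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[15] E. Akin and V. Losert. Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology* 20, 1984.

[16] Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in MinMax optimization: chaos and butterfly effects of online learning in zero-sum games. *COLT*, 2019.

[17] R. Cressman. *Evolutionary Dynamics and Extensive Form Games*. MIT Press, 2003.

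[18] J. Oechssler and F. Riedel. Evolutionary dynamics on infinite strategy spaces. *Economic Theory* 17, 2001.
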